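# Limits to the Fair Division of Hereditary Set Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximin shares when item values are additive only on the independent sets of a hereditary set system. Our first result concerns *nested* set systems, where the agents' families of independent sets are totally ordered by inclusion. For $n$ agents, the best possible guarantee was known to lie between $\frac{n}{2n-1}$ and $\frac23$. We prove that it is exactly $\frac{n}{2n-1}$ for every $n\ge2$. Our second result concerns agents who all share one graphic matroid. We show that no guarantee better than $\frac34$ is possible for any even $n$, and none better than $\frac{11}{12}$ for any odd $n\ge3$. In contrast, without constraints the guarantee is at least $\frac79$ and tends to $1$ as $n$ grows. The optimal guarantees for a single shared hereditary set system, and for a single shared matroid, remain open.

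## 1 Introduction

Suppose that $n$ agents must share a collection of indivisible items. What may each of them reasonably demand? Budish [4] proposed the *maximin share*, the value an agent can secure by splitting the items into $n$ bundles and keeping the worst one. Even with additive valuations, these demands cannot always be met simultaneously [11]. One therefore asks for the largest fraction of the maximin share that can be promised to everyone.

For additive valuations a fraction $\frac79$ is always attainable [8], and no fraction above $\frac{20}{21}$ can be guaranteed [5]. Moreover, the loss disappears in large populations. Feige and Grinberg [6] and Lin et al. [13] proved that the attainable fraction tends to $1$ as $n$ grows. The same is not true of general valuation classes. For example, no fraction above $\frac12$ can be guaranteed for fractionally subadditive (XOS) valuations, for any $n\ge2$ [7].

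Li and Vetta [12] introduced an intermediate model. The agents share a hereditary family of feasible sets, and each agent has its own item values, which add up on feasible sets. They proved a guarantee of $\frac4{11}$. They asked for better procedures, and asked how much more can be achieved when the set system is a matroid.

Hummel [9] raised the guarantee to $\frac{n}{2n-1}$ using the lone divider method. He also observed that the method does not need a common set system. It suffices that the agents' systems be nested, as happens when items have common sizes and agents have different budgets. (He calls these *entitled* hereditary set system valuations.) His upper bound for both the common and the nested model is $\frac23$. He obtained an upper bound of $\frac12$ only for systems that are not nested.

For a common matroid, exact maximin shares are attainable when all item values are $0$ or $1$ [2], and partition matroids have been studied under the name of cardinality constraints [3]. For arbitrary item values, we know of no earlier upper bound beyond those inherited from the additive case.

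### 1.1 Our Results.

We first close the gap for nested set systems.

**Theorem 1.** *For every $n\ge2$, the largest fraction of the maximin share that can be guaranteed to $n$ agents with nested hereditary set systems is exactly $\frac{n}{2n-1}$.*

The guarantee is Hummel's, and we recall its proof in Section 2. Our contribution, in Section 3, is the matching upper bound. It uses $5n-4$ items and independent sets of size at most five, and all agents but one have the same set system. Thus the lone divider method is optimal for nested systems, for every number of agents.

In Section 4 we turn to the matroid question of Li and Vetta.

**Theorem 2.** *For every $n\ge2$ there is an instance with $n$ agents and one common graphic matroid in which every allocation gives some agent at most*

- *$\frac34$ of its maximin share, if $n$ is even;*
- *$\frac{11}{12}$ of its maximin share, if $n$ is odd.*

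*For even $n$, the matroid has rank three and there are only two distinct valuation functions.*

Consequently, neither the $\frac79$ guarantee nor the convergence to $1$ extends from additive valuations to a common matroid.

Both theorems develop a known obstruction. If one agent wants the rows of a $2\times2$ grid and another wants the columns, then they cannot both be satisfied. This idea appears in the examples of Ghodsi et al. [7] and Hummel [9]; see also the upper bound for assignment valuations in [10]. Hummel's example further uses items valued by only one type of agent, as ours do.

We do not determine the optimal guarantee for a single common hereditary set system. Section 3.4 explains why Theorem 1 does not transfer to that model.

## 2 The Nested Maximin Share Problem

This section defines the model. It then presents the known algorithm, whose analysis indicates what a tight example must look like.

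### 2.1 The Fair-Division Model.

There is a set $I=\{1,\dots,n\}$ of agents and a finite set $J$ of items. A non-empty family $\mathcal F$ of subsets of $J$ is *hereditary* if it is closed under taking subsets. Its members are called *independent*.

Agent $i$ has a hereditary family $\mathcal F_i$ and a value $v_{i,j}\ge0$ for each item $j$. Its *weight* and its *value* for a set $S$ are
$$w_i(S)=\sum_{j\in S}v_{i,j}\qquad\text{and}\qquad v_i(S)=\max\{w_i(T):T\subseteq S,\ T\in\mathcal F_i\}.$$
The instance is *nested* if the agents can be numbered so that $\mathcal F_1\subseteq\cdots\subseteq\mathcal F_n$. The set system is *common* if all the families are equal. The common case is the model of [12].

The *maximin share* of agent $i$ is
$$\mathtt{MMS}(i)=\max_{(P_1,\dots,P_n)}\ \min_{1\le t\le n}v_i(P_t),$$
where the maximum is over partitions of $J$ into $n$ parts. An *allocation* consists of pairwise disjoint bundles $S_1,\dots,S_n$. It has *guarantee* $\alpha$ if $v_i(S_i)\ge\alpha\cdot\mathtt{MMS}(i)$ for every agent $i$.

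We compute the shares in our examples using the following observation.

**Claim 1.** *If $w_i(J)=n\mu$ and $\mathcal F_i$ contains $n$ disjoint sets of weight $\mu$, then $\mathtt{MMS}(i)=\mu$.*

*Proof.* The $n$ sets extend to a partition, so the share is at least $\mu$. Every partition has a part of weight at most $\mu$, and value never exceeds weight. ∎

### 2.2 A Fair-Division Algorithm.

The following procedure is Hummel's adaptation [9] of the lone divider algorithm of Aigner-Horev and Segal-Halevi [1].

Scale the values so that every positive maximin share equals $1$. An agent with share $0$ is satisfied by any bundle, so it may be replaced by a copy of an agent with positive share. (If there is no such agent, there is nothing to prove.) For each agent, fix $n$ disjoint independent sets of weight at least $1$, called its *parts*. Set $\alpha=\frac{n}{2n-1}$, and say that agent $i$ *accepts* $S$ if $w_i(S)\ge\alpha$.

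**Procedure 1 (Lone Divider).** While the number $k$ of served agents is less than $n$:

1. Let the *divider* be a remaining agent whose family is smallest under inclusion.
2. Delete the allocated items from the divider's parts. Offer $n-k$ of the resulting sets that the divider accepts.
3. For a collection $\mathcal T$ of offered sets, let $N(\mathcal T)$ be the set of remaining agents that accept some member of $\mathcal T$. Choose an inclusion-minimal non-empty $\mathcal T$ with $|N(\mathcal T)|\le|\mathcal T|$.
4. Match the agents of $N(\mathcal T)$ to distinct sets of $\mathcal T$ that they accept. Allocate these sets and remove these agents.

### 2.3 A Simple Analysis.

**Lemma 1 (Hummel [9]).** *On a nested instance, Procedure 1 produces an allocation with guarantee $\frac{n}{2n-1}$.*

*Proof.* By nestedness, every offered set is independent for every remaining agent. Hence each served agent obtains value at least $\alpha$. We must check that the steps can be carried out.

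An agent that remains after a round accepts none of the sets allocated in that round. So the allocated items have weight at most $k\alpha$ for the current divider. If $k+1$ of its parts had fallen below $\alpha$, the allocated weight would exceed
$$(k+1)(1-\alpha)=\frac{(k+1)(n-1)}{2n-1}\ \ge\ \frac{kn}{2n-1}=k\alpha,$$
where the inequality uses $k\le n-1$. Thus Step 2 is possible.

The collection of all offered sets satisfies the inequality in Step 3, so $\mathcal T$ exists. By minimality, each non-empty proper subcollection $\mathcal T'$ has $|N(\mathcal T')|>|\mathcal T'|$. This gives $|N(\mathcal T)|=|\mathcal T|$ when $|\mathcal T|\ge2$. The same equality holds when $|\mathcal T|=1$, since the divider accepts every offered set. Hall's theorem now supplies the matching in Step 4. ∎

## 3 A Tight Upper Bound

We now construct a nested instance that matches Lemma 1. We begin with the intuition.

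The analysis above is tight for the last agent under two conditions. Each of the $n-1$ earlier bundles should have weight $\alpha$ for that agent, and together these bundles should remove weight $1-\alpha$ from each of its parts. It is easy to make one run of the procedure behave this way. The difficulty is to force the same outcome in *every* allocation. Each of the first $n-1$ agents has $n$ disjoint parts, so there always appears to be a part to spare.

We remove this freedom by arranging the items in $n-1$ *cells*. Agent $i$ has two parts in cell $i$ and one part in every other cell. Its two parts in cell $i$ satisfy none of the other first $n-1$ agents, and both meet the part that those agents have there. So each cell can serve only one of these agents, and every cell must be used. We then spread the last agent's values along the cells so that it suffers the same loss however they are used.

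### 3.1 The Construction.

For $1\le s\le n-1$, the cell $C_s=\{a_s,b_s,c_s,d_s\}$ consists of four items arranged in a path
$$a_s\ -\ b_s\ -\ c_s\ -\ d_s .$$
We call $\{b_s,c_s\}$ the *middle edge*, and $\{a_s,b_s\}$ and $\{c_s,d_s\}$ the *outer edges*. The two sides of the bipartition of this path are
$$L_s=\{a_s,c_s\}\qquad\text{and}\qquad R_s=\{b_s,d_s\}.$$
There are $n$ further items $z_1,\dots,z_n$, making $5n-4$ in total. With the convention $R_0=L_n=\emptyset$, define
$$Q_t=R_{t-1}\cup L_t\cup\{z_t\}\qquad(1\le t\le n).$$
The sets $Q_1,\dots,Q_n$ partition the items.

Agents $1,\dots,n-1$ share the family $\mathcal F^-$ consisting of the empty set, the singletons and the edges of the paths. Agent $n$ has the family $\mathcal F^+$ consisting of all subsets of a cell $C_s$ and all subsets of a set $Q_t$. Both families are hereditary, and $\mathcal F^-\subseteq\mathcal F^+$. Table 1 gives the item values.

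| Agent | $a_s$ | $b_s$ | $c_s$ | $d_s$ | $z_t$ |
|---|---|---|---|---|---|
| $i=s$ | $1$ | $1$ | $1$ | $1$ | $0$ |
| $i<n$, $i\ne s$ | $0$ | $1$ | $1$ | $0$ | $0$ |
| $n$ | $n-s$ | $s$ | $n-s$ | $s$ | $1$ |

*Table 1. The nested instance.*

**Claim 2.** *Each agent $i<n$ has maximin share $2$, and agent $n$ has maximin share $2n-1$.*

*Proof.* Agent $i<n$ has total weight $2(n-1)+2=2n$. The two outer edges of $C_i$ and the middle edges of the other $n-2$ cells are $n$ disjoint independent sets of weight $2$. For agent $n$, every $Q_t$ is independent and
$$w_n(Q_t)=2(t-1)+2(n-t)+1=2n-1 .$$
This formula also holds for $t=1$ and $t=n$. Now apply Claim 1. ∎

### 3.2 Every Cell is Used.

**Lemma 2.** *Suppose an allocation gives each agent $i<n$ value greater than $1$. Then every cell has an edge both of whose items are allocated to an agent $i<n$.*

*Proof.* The bundle of agent $i<n$ must contain an edge $e_i$ whose two items it values at $1$. By Table 1, $e_i$ is either a middle edge or an outer edge of $C_i$.

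Suppose that $e_i$ and $e_{i'}$ lie in the same cell $C_s$, where $i\ne i'$. These edges are disjoint, so they are the two outer edges of $C_s$. But then $i=s=i'$, a contradiction. Therefore the $n-1$ edges $e_1,\dots,e_{n-1}$ lie in distinct cells. There are exactly $n-1$ cells, so each contains one of them. ∎

### 3.3 Proof of the Tight Bound.

**Theorem 1.** *For every $n\ge2$, the largest fraction of the maximin share that can be guaranteed to $n$ agents with nested hereditary set systems is exactly $\frac{n}{2n-1}$.*

*Proof.* Lemma 1 gives the guarantee. For the upper bound, take any allocation in the instance above. If an agent $i<n$ has value at most $1$, then it receives at most a fraction $\frac12<\frac{n}{2n-1}$ of its share.

Otherwise Lemma 2 applies. Each edge of $C_s$ has one item in $L_s$ and one in $R_s$. So, for every $s$, the bundle $S_n$ contains at most one item of $L_s$ and at most one item of $R_s$.

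Let $T\subseteq S_n$ belong to $\mathcal F^+$. If $T$ lies in a cell $C_s$, then
$$w_n(T)\le(n-s)+s=n .$$
If $T$ lies in a set $Q_t$, then
$$w_n(T)\le(t-1)+(n-t)+1=n .$$
Thus $v_n(S_n)\le n$. By Claim 2, agent $n$ receives at most a fraction $\frac{n}{2n-1}$ of its share. ∎

### 3.4 Conflicts and Budgets.

The construction can be realized with two familiar types of constraint. A *conflict graph* on the items defines the hereditary family of sets that contain no two adjacent items. A *budget* for a resource limits the total cost of a set, where each item has a non-negative cost that is the same for all agents.

**Corollary 1.** *For every $n\ge2$, the optimal guarantee is exactly $\frac{n}{2n-1}$ in each of the following settings.*

1. *Each agent has a conflict graph, and these graphs are totally ordered by inclusion.*
2. *The agents share a hereditary set system. In addition, each has its own budgets for two resources, and the budget vectors are totally ordered coordinatewise.*

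*Proof.* Both settings are nested, so Lemma 1 applies. It remains to realize the upper bound.

For the first setting, call two items *compatible* if they form an independent set. We show that, in both $\mathcal F^-$ and $\mathcal F^+$, every pairwise compatible set $T$ is independent. For $\mathcal F^-$ this holds because paths contain no triangles. For $\mathcal F^+$, suppose that $T$ lies in no $Q_t$. Then it has two items $x,y$ in different sets $Q_t$, and these must share a cell $C_s$. Any other item of $T$ lies in a different set $Q_t$ from at least one of $x$ and $y$, so it too lies in $C_s$. Hence $T\subseteq C_s$.

For the second setting, let the shared system consist of $\mathcal F^-$ and all subsets of the sets $Q_t$. Give each item of $L_s$ the cost vector $(n+s,0)$, each item of $R_s$ the cost vector $(n-s,1)$, and each $z_t$ cost zero. Agents $i<n$ have budgets $(2n,1)$, and agent $n$ can afford every set.

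Agents $i<n$ can afford every edge. However, they cannot afford two cell items in the same set $Q_t$:

- the two items of $L_t$ cost $2n+2t$ in the first resource;
- the two items of $R_{t-1}$ cost $2$ in the second resource;
- one item from each costs $2n+1$ in the first resource.

Their valuation functions are therefore unchanged. The family of agent $n$ contains every $Q_t$ and is contained in $\mathcal F^+$. So Claim 2 and the proof of Theorem 1 still apply. ∎

The two distinct families are essential to our example. If every agent could use $\mathcal F^+$, then agent $i<n$ could take $L_i$ and agent $n$ could take $Q_n$, and all would receive their full shares. Theorem 1 therefore gives no new upper bound for a common set system. It does show that any improvement on $\frac{n}{2n-1}$ in that model requires an argument that fails for nested systems.

## 4 An Upper Bound for Matroids

We now return to the model of Li and Vetta, in which all agents have the same family. The items will be the edges of a multigraph, and the independent sets will be its forests. Such a set system is a *graphic matroid*.

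The obstruction is one of parity, which is why it survives in arbitrarily large populations. There are two types of agent. We show that everyone can receive their full share only if the number of agents of each type is even.

### 4.1 The Construction.

Let $N=2k$ be a positive even integer. The multigraph $G_N$ has vertex set $\{1,2,3,4\}$, with the edge multiplicities and values shown in Table 2.

| Edge | $12$ | $34$ | $13$ | $24$ | $14$ | $23$ |
|---|---|---|---|---|---|---|
| Quantity | $k$ | $k$ | $k$ | $k$ | $N$ | $N$ |
| Value for Type I | $2$ | $2$ | $1$ | $1$ | $1$ | $0$ |
| Value for Type II | $2$ | $2$ | $1$ | $1$ | $0$ | $1$ |

*Table 2. The graphic matroid.*

Call the copies of $12$ and $34$ *heavy*, and the copies of $13$ and $24$ *light*. There are $N$ heavy items and $N$ light items. The *private* items of Type I are the copies of $14$, and those of Type II are the copies of $23$.

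A *star* at a vertex consists of one copy of each of the three edges incident to it. For Type I, the stars at vertices $1$ and $4$ have weight $4$, and there are $k$ stars at each of these vertices, all pairwise disjoint. The same holds for Type II with vertices $2$ and $3$. Each type has total weight $4N$. So, by Claim 1, with $N$ agents every maximin share is $4$.

**Lemma 3.** *Suppose that $N$ agents, each of Type I or Type II, receive disjoint bundles of value at least $4$ in $G_N$. Then the number of agents of Type II is even.*

*Proof.* From each bundle choose a forest of weight at least $4$ that contains no item of value zero to its owner. A forest has at most three edges, and no two of them are parallel.

Items that are not heavy have value at most $1$, so each forest contains a heavy item. There are only $N$ heavy items, so each forest contains exactly one. It therefore contains exactly two other items. At most one of these is private, because the owner's private items are parallel. So each forest contains a light item. There are only $N$ light items, so each forest contains exactly one.

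Thus each forest consists of one heavy, one light and one private item, and all the heavy and light items are used. For Type I, the sets $\{12,24,14\}$ and $\{34,13,14\}$ are triangles. The only remaining possibilities are the stars at vertices $1$ and $4$. For Type II, the sets $\{12,13,23\}$ and $\{34,24,23\}$ are triangles, which leaves the stars at vertices $2$ and $3$.

Let $x_u$ be the number of chosen forests that are stars at vertex $u$. Counting the copies of $12$ and of $13$ gives
$$x_1+x_2=k\qquad\text{and}\qquad x_1+x_3=k .$$
Hence $x_2=x_3$, and the number $x_2+x_3$ of Type II agents is even. ∎

### 4.2 Proof of the Matroid Bound.

*Proof of Theorem 2.* First let $n$ be even. Take $G_n$, with one agent of Type II and $n-1$ agents of Type I. By Lemma 3, every allocation gives some agent value less than $4$. Values are integers, so this agent has value at most $3$, while its maximin share is $4$.

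Now let $n\ge3$ be odd, and set $N=n-1$. Take the vertex-disjoint union of two copies of $G_N$ and one further edge $z$. The first copy has the values in Table 2, the second has twice those values, and every agent values $z$ at $12$. The types are assigned as follows.

- Agent $1$ has Type II in the first copy and Type I in the second.
- Agent $2$ has Type I in the first copy and Type II in the second.
- Every other agent has Type I in both copies.

Each agent can form $N$ disjoint forests of weight $4+8=12$ by pairing its stars in the two copies, and $\{z\}$ is one more such forest. Its total weight is $12n$, so its maximin share is $12$.

Suppose that an allocation gives every agent value at least $12$. Choose a set $I'$ of $N$ agents that do not receive $z$. The value of agent $i\in I'$ is $p_i+2q_i$, where $p_i$ and $q_i$ are its values in the two copies, both measured according to Table 2.

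A forest of $G_N$ has at most three edges, at most two of them heavy. So $p_i\le5$. This forces $2q_i\ge7$, and hence $q_i\ge4$ for every $i\in I'$. On the other hand, the heavy and light items of $G_N$ have total weight $3N$, and private items contribute at most $1$ to each forest. Thus
$$\sum_{i\in I'}q_i\le 4N .$$
It follows that $q_i=4$, and therefore $p_i\ge4$, for every $i\in I'$.

Lemma 3 now applies to $I'$ in both copies. But $I'$ contains agent $1$ or agent $2$, so in one of the copies it has exactly one agent of Type II. This is a contradiction. Hence every allocation gives some agent value at most $11$. ∎

## 5 Conclusion

We have shown that $\frac{n}{2n-1}$ is the exact maximin share guarantee for nested hereditary set systems. We have also shown that a common graphic matroid keeps the guarantee bounded away from $1$ for every $n\ge2$, and limits it to $\frac34$ for even $n$.

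Three questions remain. The first is to find the optimal guarantee for a common hereditary set system. Does it exceed $\frac12$ by a constant independent of $n$? The second is whether $\frac34$ can always be attained under a common matroid; we prove only that it cannot be exceeded. The third is whether the weaker bound for odd $n$ in Theorem 2 reflects a real dependence on the parity of the number of agents.
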